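# A Near-Linear Time Algorithm with Logarithmic Performance Loss for the Stochastic Multiple-Choice Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stochastic multiple-choice knapsack problem, a decision maker picks at most one of $K$ items in each of $T$ time steps, and sees its random value and weight only afterwards. For known distributions, the existing fast algorithms are guaranteed to lose $\tilde O(\sqrt T)$ against the optimal policy. Smaller bounds are available in related models, but their constants depend on the particular distributions. We introduce MV-S-MCKP, a deterministic algorithm whose loss on every instance is at most $\rho W(8\ln(T+2)+10)$. Here $W$ bounds the weights and $\rho$ is the largest ratio of mean value to mean weight. The bound needs no non-degeneracy assumption, contains no gap parameter, and is independent of $K$ and of the capacity. The algorithm performs $\tilde O(KT)$ arithmetic operations in total, and uses only the mean values and the means and variances of the weights. We also show that every algorithm that follows the fractional relaxation loses $\Omega(\sqrt T)$ in the worst case, and we disprove a conjectured guarantee for the greedy algorithm.

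## 1 Introduction

Knapsack problems model the allocation of a limited resource among competing uses. In many applications the allocation is sequential, and the amount that an action consumes is uncertain until it has been taken. For example, a seller with limited stock posts a price before knowing how much will be bought. The stochastic multiple-choice knapsack problem (S-MCKP) captures this situation. At each of $T$ steps, at most one of $K$ items is put into a knapsack of capacity $C$, and its value and weight are then revealed.

[Tran-Thanh *et al.*, 2015] studied how well this problem can be solved at low computational cost. When the distributions are known and the weights are integers, the optimal policy, OPT-S-MCKP, requires $O(KTC)$ Bellman equations. This is quadratic in $T$ when the capacity grows with the horizon. Their fast alternative, FR-S-MCKP, re-solves a fractional relaxation at each step. Their Theorem 1 bounds its performance loss against the optimal policy by

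$$\rho W\Big(\sqrt{2T\ln(2T)}+\ln T\Big)+V, \tag{1}$$

where $V$ and $W$ bound the values and weights, and $\rho$ is the largest ratio of mean value to mean weight. Later work obtained logarithmic or constant losses in related models, with constants that depend on the instance (see Section 2). To our knowledge, no near-linear time algorithm was known to lose $o(\sqrt T)$ uniformly over instances.

This paper gives such an algorithm. It charges each item one price for its mean weight and another for the variance of its weight. Both prices come from a plan that is computed once, in near-linear time. Our contributions are as follows:

- We propose MV-S-MCKP (for mean–variance) and prove that its loss is at most $\rho W(8\ln(T+2)+10)$, with total running time $O(KT\log^3(KT))$. This removes the square-root term from Eq (1) without adding any assumption or parameter.
- We extend the guarantee to the variant in which information about the items is revealed before each choice.
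- We show that FR-S-MCKP loses $\Omega(\sqrt T)$ in the worst case, as does any other way of rounding the relaxation. We also show that the greedy algorithm G-S-MCKP, conjectured by [Tran-Thanh *et al.*, 2015] to lose $\tilde O(\sqrt T)$, can lose $T/2$.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm and proves the main result (Theorem 1). Sections 5 and 6 contain the extension and the lower bounds (Theorems 2 and 3).

## 2 Related Work

The closest work is [Tran-Thanh *et al.*, 2015], whose model and notion of loss we adopt. S-MCKP is also a one-resource, full-feedback case of bandits with knapsacks [Badanidiyuru *et al.*, 2013]. For that problem, [Flajolet and Jaillet, 2015] and [Sankararaman and Slivkins, 2021] proved logarithmic bounds. With both a horizon and random weights, these require conditions on the relaxation and grow with the inverse of a gap parameter.

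Another line of work obtains losses that are constant in $T$. [Jasin and Kumar, 2012] and [Chen *et al.*, 2024] assume that the relaxation has a unique, non-degenerate solution. [Vera *et al.*, 2021] treat pricing from a finite menu, and [Wang and Wang, 2022] treat smooth, strictly concave revenue. Most recently, [Li *et al.*, 2026] removed non-degeneracy for multinomial logit choice. They observed that tied solutions of the relaxation can differ by order $\sqrt T$ because of their variances, and they analysed a tie-breaking rule through a Gaussian-smoothed benchmark.

The constants in these results depend on the distributions. On a fixed instance they can therefore be smaller than our bound for large $T$, and several of them allow many resources. However, they are not worst-case guarantees of the kind in Eq (1). Theorem 3 shows that, in S-MCKP, no rule for rounding the relaxation or breaking its ties has worst-case loss $o(\sqrt T)$.

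Approximation schemes for stochastic dynamic programs [Halman *et al.*, 2014] give multiplicative guarantees. A logarithmic additive loss requires relative error about $(\ln T)/T$, and their time bounds are then at least quadratic in $T$.

Our method borrows several ideas. Summing one-step violations of the Bellman equations is standard, and is developed in [Vera *et al.*, 2021]. Diffusion corrections to fractional relaxations appear in [Atar and Reiman, 2012]. Moving break points at speeds read from a convex envelope is the principle of front tracking [Dafermos, 1972]. Using the inverse function as the unknown is a known technique for one-dimensional nonlinear diffusion [Gosse and Toscani, 2006], and entropy estimates are classical in that area. What we add is an adaptive scheme in which the errors against the discrete knapsack problem are all bounded by the growth of one entropy.

## 3 The S-MCKP Model

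The knapsack has capacity $C\ge0$ and the horizon is $T\ge2$. At step $t$, item $k\in\{1,\dots,K\}$ has value $v_t(k)\in[0,V]$ and real weight $w_t(k)\in[0,W]$. These vectors are independent and identically distributed over time, and are revealed after the choice. Dependence within a step is arbitrary.

Let $\mu_k$ be the mean value of item $k$, and let $\nu_k>0$ and $\sigma_k^2$ be the mean and variance of its weight. We write $w_k$ for a generic copy of this weight. Choosing nothing is represented by item $0$, whose value and weight are zero. Let $\rho=\max_{k\ge1}\mu_k/\nu_k$, which we may assume is positive.

We treat overflow in the way least favourable to us. Our algorithm must respect the capacity with probability 1. The benchmark may choose an item whenever its remaining capacity is non-negative, and it keeps the value even if that item overflows. Let OPT be the supremum of the expected total value over such policies. Then OPT is at least the optimum under the almost sure constraint, and at least the value of the Bellman equations of [Tran-Thanh *et al.*, 2015]. The *performance loss* of an algorithm is OPT minus its expected total value.

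In Sections 4 and 5 we divide weights and capacity by $W$, and values by $\rho W$. Only the theorems are stated in the original units. After scaling,

$$w_k\in[0,1],\qquad 0\le\mu_k\le\nu_k,\qquad \sigma_k^2\le\nu_k(1-\nu_k)\le\min\{\nu_k,\,1-\nu_k,\,\tfrac14\}. \tag{2}$$

## 4 S-MCKP with Known Distributions

We first construct the plan (Section 4.1), and then give the algorithm and its guarantee (Section 4.2). We prove the loss bound in Section 4.3 and the time bound in Section 4.4.

### 4.1 Planning the Prices

For a price $p\in[0,1]$ on weight and a price $q\ge0$ on variance, let

$$F(p,q)=\max_{0\le k\le K}\Big\{\mu_k-p\nu_k-\frac{q\sigma_k^2}{2}\Big\}. \tag{3}$$

By Eq (2), $F$ is non-increasing and $\frac18$-Lipschitz in $q$, and $F(1,q)=0$.

The plan evolves with a continuous clock $s\in[-1,T]$, which stands for the number of remaining steps. Let $N=T+1$. At each time, the price range $[0,1]$ is divided into closed dyadic intervals with disjoint interiors, called *cells*. Each cell $I$ has a *load* $L_I\in[1,2)$. We define

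$$Q_I=\frac{|I|}{L_I},\qquad q_I=\frac{\lceil NQ_I\rceil}{N},\qquad q_s(p)=\max_{I\ni p}q_I .$$

In particular, $|I|<2Q_I\le 2q_I$.

Let $\phi_s(p)=F(p,q_s(p))=\min_{I\ni p}F(p,q_I)$. For $p\in\mathbb R$, let

$$h_s(p)=\max_{y\in[0,1]}\ \min_{z\in[0,1]}\big\{\phi_s(z)+y(z-p)\big\}. \tag{4}$$

This is the upper envelope of the lines with slope in $[-1,0]$ that lie below $\phi_s$. The inner minimum is attained at one of finitely many *corners*, namely the vertices and end points of the graphs of $F(\cdot,q_I)$ over the cells $I$. Hence $h_s$ is convex and piecewise linear. It has slope $-1$ on $(-\infty,0)$ and slope $0$ on $(1,\infty)$, and $h_s\le\phi_s$ on $[0,1]$.

A *kink* is a point $b$ at which the slope of $h_s$ jumps, and its *mass* $m_b$ is the size of the jump. All kinks lie in $[0,1]$, and

$$\sum_b m_b=1,\qquad h_s(p)=h_s(1)+\sum_b m_b\,(b-p)^+ . \tag{5}$$

Moreover,

$$h_s(b)=F(b,q_s(b))\quad\text{at every kink } b. \tag{6}$$

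To see this, note that at $p=b$ the maximising $y$ in Eq (4) form an interval of positive length. For $y$ in its interior, the corresponding line meets the graph of $h_s$ only at $b$. This line also touches $\phi_s$ at some point, and since $\phi_s\ge h_s$, that point must be $b$.

We *charge* each kink $b$ to a cell $I\ni b$ with $q_I=q_s(b)$, taking the left cell if two qualify. Let $m_I$ be the total mass charged to $I$. The plan is built as follows.

**Initialisation:** At $s=-1$ there is one cell, $[0,1]$, with load $1$.

**Iterative steps:**

1. Compute $h_s$ and the masses $m_I$.
2. Advance the clock, increasing each load $L_I$ at rate $m_I$, until some $q_I$ changes or some load reaches $2$. We call either occurrence an *event*.
3. Replace each cell of load $2$ by its two halves, each with load $1$. Return to Step 1.

The process ends at $s=T$. The state at time $s$ always means the state after all events at that time. A split leaves $Q_I$ unchanged, and the total load at time $s$ is $s+2$. Section 4.4 shows that the number of events is finite.

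### 4.2 Mean–Variance Approximation

Let $a_s(p)=1/Q_I$ for $p$ in the interior of cell $I$, and let

$$X_s(p)=\int_p^1a_s(z)\,dz .$$

If $p$ is an end point of a cell, then $X_s(p)$ is the total load to its right. MV-S-MCKP works as follows.

**Initialisation:** Build the plan, and start with $t=1$ and remaining capacity $c_1=C$.

**Iterative steps:**

1. If $t>T$ or $c_t<1$, then STOP.
2. Among the cell end points at clock $s=T-t$, find the point $z$ for which $X_s(z)$ is closest to $c_t-\frac12$. Set $q=q_s(z)$.
3. Choose an item $k$ that maximises $\mu_k-z\nu_k-q\sigma_k^2/2$. Set $c_{t+1}=c_t-w_t(k)$, increase $t$ by one, and return to Step 1.

Ties are broken arbitrarily.

The following intuition is not used in the proofs. A second-order expansion of the Bellman equations suggests that the value function satisfies $\partial_sU=F(U',-U'')$. If we take $p=U'$ as the variable and put $a=-1/U''$, this becomes $\partial_sa=\partial_p^2\,[F(p,1/a)]$. The plan imitates this equation, and $X_s(p)$ estimates the capacity at which one more unit is worth $p$.

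**Theorem 1** *On every instance, MV-S-MCKP never exceeds the capacity, and its performance loss is at most*

$$\rho W\big(8\ln(T+2)+10\big).$$

*The plan can be built with $O(KT\log^3(KT))$ operations, after which each decision takes $O(K+\log T)$ operations.*

Here we count arithmetic operations and comparisons at unit cost. The bound is smaller than Eq (1) for every $T\ge200$. The plan is computed before the first decision, and the same plan serves every capacity $C$.

The proof constructs an approximate value function from the plan. We show that no item gains much against this function in one step, and that the item chosen by MV-S-MCKP does not lose much. Both errors are controlled by a single rate $S(s)$, whose integral is logarithmic.

### 4.3 Performance Analysis

Define

$$S(s)=\sum_Iq_Im_I=\sum_bq_s(b)\,m_b,\qquad \varepsilon_n=\int_{n-1}^nS(s)\,ds\quad(0\le n\le T).$$

Since the masses sum to one, $S(s)\ge1/N$. Let $\Lambda=\ln(T+2)+1$.

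**Lemma 1** *We have $\sum_{n=0}^T\varepsilon_n\le\Lambda$.*

*Proof.* Consider the entropy

$$\mathcal H(s)=\int_0^1\ln a_s(p)\,dp=\sum_I|I|\ln\frac{L_I}{|I|}.$$

It is unchanged by splits, and $\mathcal H(-1)=0$. Between events,

$$\mathcal H'(s)=\sum_IQ_Im_I\ge S(s)-\frac1N .$$

By Jensen's inequality, $\mathcal H(T)\le\ln\int_0^1a_T=\ln(T+2)$. Integrating over $[-1,T]$, an interval of length $N$, gives the claim. ∎

**Lemma 2** *For each $p$, $q_s(p)$ is non-increasing in $s$ and $h_s(p)$ is non-decreasing in $s$. Moreover, for $-1\le s\le T-1$,*

$$h_{s+1}(p)\le h_s(p)+\frac14\int_s^{s+1}S(\tau)\,d\tau .$$

*Proof.* Let $p\in[0,1]$ be non-dyadic, so that it lies in exactly one cell $I$ at each time. The value $Q_I$ of this cell is continuous in time, and it decreases at rate $Q_Im_I/L_I\le S$. Allowing for the rounding, we get

$$0\le q_s(p)-q_{s+1}(p)\le\int_s^{s+1}S+\frac1N\le2\int_s^{s+1}S .$$

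At a dyadic point, $q_s$ is the largest of its one-sided limits, so the same inequalities hold there. Hence $0\le\phi_{s+1}-\phi_s\le\frac14\int_s^{s+1}S$, and $\phi_s$ is non-decreasing in $s$. Eq (4) transfers both properties to $h_s$. ∎

For a fixed time $s$ and item $k$, define the *surplus*

$$d(p)=\mu_k-p\nu_k-h_s(p),\qquad p\in\mathbb R .$$

This function is concave and piecewise linear. Its slope is $1-\nu_k\ge0$ to the left of $0$ and $-\nu_k\le0$ to the right of $1$, so it attains its maximum at a kink. By Eqs (3) and (6),

$$d(b)\le\frac{q_s(b)\,\sigma_k^2}{2}\quad\text{at every kink } b. \tag{7}$$

The next lemma is the key estimate. It shows that the surplus changes slowly wherever it is large.

**Lemma 3** *Let $r>0$, and let $J\subseteq\mathbb R$ be an interval containing a point $z$ with $d(z)\ge r\sigma_k^2/2$. Suppose that $q_s(b)\ge r$ for every kink $b\in J$. Then $d$ is $(S(s)/r)$-Lipschitz on $J$.*

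*Proof.* Let $b^*$ be the maximiser of $d$ nearest to $z$. By concavity, every kink $b\ne z$ in the closed interval between $z$ and $b^*$ has $d(b)>d(z)\ge r\sigma_k^2/2$. Eq (7) then gives $q_s(b)>r$.

Let $J'$ be the smallest interval containing $J$ and $b^*$. All kinks in $J'$ have $q_s(b)\ge r$, so their total mass is at most $S(s)/r$. Since $J'$ contains a maximiser of $d$, the absolute slope of $d$ on $J'$ is at most this total mass. ∎

We now define the approximate value function. For $s\in[0,T]$, $p\in[0,1]$, $n\in\{0,\dots,T\}$ and $c\in\mathbb R$, let

$$\psi_s(p)=\int_0^sh_\tau(1)\,d\tau+\int_0^1(z-p)^+a_s(z)\,dz,\qquad U_n(c)=\min_{p\in[0,1]}\{pc+\psi_n(p)\}.$$

We need three of its properties.

First, $\psi_n'=-X_n$, and $\psi_n''=a_n>0$ inside the cells. Hence the minimiser $P_n(c)$ is unique, and $U_n'=P_n$. The function $P_n$ equals $1$ for $c\le0$, equals $0$ for $c\ge n+2$, and is the inverse of $X_n$ in between. Each cell $I$ corresponds to a segment $X_n(I)$ of length $L_I\ge1$, on which $P_n$ has slope $-Q_I$.

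Second, between events,

$$\partial_s\psi_s(p)=h_s(1)+\sum_I\frac{m_I}{|I|}\int_I(z-p)^+dz .$$

Compare this with Eq (5). For any $b\in I$, the average of $|z-b|$ over $z\in I$ is at most $|I|/2\le q_I$. Thus $|\partial_s\psi_s(p)-h_s(p)|\le S(s)$, and so

$$\Big|\psi_n(p)-\psi_{n-1}(p)-\int_{n-1}^nh_s(p)\,ds\Big|\le\varepsilon_n\qquad(1\le n\le T). \tag{8}$$

Third, the initial cell receives all the mass until it splits at $s=0$. Hence $a_0=2$ and $\psi_0(p)=(1-p)^2$. Also, $\psi_n(1)\le0$, because $h_s(1)\le\phi_s(1)=0$. It follows that

$$\min\{c,0\}\le U_0(c)\le1,\qquad U_n(c)\le c . \tag{9}$$

**Lemma 4** *For every $1\le n\le T$, every $c\in\mathbb R$ and every item $k$,*

$$\mu_k+\mathbb E\,U_{n-1}(c-w_k)\le U_n(c)+\tfrac92\,\varepsilon_n .$$

*Proof.* Fix $p\in[0,1]$ and $s\in[n-1,n]$. Let $d$ be the surplus of item $k$ at time $s$, and write $S=S(s)$ and $\sigma=\sigma_k$.

Call $\theta\ge0$ *usable* if $[p-\theta,p+\theta]\subseteq[0,1]$ and $\theta a_{n-1}\le1$ almost everywhere on this interval. In particular, $0$ is usable. Let $\xi=w_k-\nu_k$, so that $|\xi|\le1$. For usable $\theta$, we insert the price $p+\theta\xi$ into the definition of $U_{n-1}$ and apply Taylor's formula:

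$$U_{n-1}(c-w_k)\le(p+\theta\xi)(c-\nu_k-\xi)+\psi_{n-1}(p)+\theta\xi\,\psi_{n-1}'(p)+\frac{\theta\xi^2}{2}.$$

Taking expectations gives

$$\mu_k+\mathbb E\,U_{n-1}(c-w_k)\le pc+\psi_{n-1}(p)+h_s(p)+d(p)-\frac{\theta\sigma^2}{2}. \tag{10}$$

We claim that some usable $\theta$ satisfies $d(p)-\theta\sigma^2/2\le\frac72S$.

If $d(p)\le\frac72S$, take $\theta=0$. Otherwise the maximum of $d$ is positive, so $\sigma>0$ by Eq (7). Define $r$ by

$$d(p)=\frac{r\sigma^2}{2}+3S .$$

Then $r\sigma^2>S$, and hence $r>4S>1/N$.

Let $J=\{x\in\mathbb R:d(x)>r\sigma^2/2\}$, which is an open interval containing $p$. By Eq (7), every kink in $J$ has $q_s(b)>r$. Lemma 3 therefore shows that $d$ is $(S/r)$-Lipschitz on $J$. At a finite end point of $J$ the surplus equals $d(p)-3S$, so such a point is at distance at least $3r$ from $p$. Furthermore, $S/r<\sigma^2\le\min\{\nu_k,1-\nu_k\}$, whereas outside $[0,1]$ the absolute slope of $d$ is $\nu_k$ or $1-\nu_k$. Consequently,

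$$(p-3r,\,p+3r)\subseteq J\subseteq[0,1]. \tag{11}$$

Set $\theta=r-1/N$, which lies in $(0,1)$. Suppose that $\theta$ is not usable. By Eq (11), there must then be a non-dyadic $z$ with $|z-p|\le\theta$ and $a_{n-1}(z)>1/\theta$. The function $\tau\mapsto a_\tau(z)$ is continuous and piecewise linear, and it starts at $1<1/\theta$. So at some time $\tau\le n-1$ it exceeds $1/\theta$ and has positive derivative.

At that time, the cell $I$ containing $z$ has $Q_I<\theta$ and $m_I>0$. Thus $|I|<2\theta$, $q_I<r$, and some kink $b$ of $h_\tau$ is charged to $I$. By Lemma 2 and Eq (6),

$$h_s(b)\ge h_\tau(b)=F(b,q_I)\ge\mu_k-b\nu_k-\frac{r\sigma^2}{2}.$$

This says that $b\notin J$. But $|b-p|<3\theta<3r$, which contradicts Eq (11).

Hence $\theta$ is usable. It satisfies $d(p)-\theta\sigma^2/2=3S+\sigma^2/(2N)\le3S+S/8$, which proves the claim.

By the claim, the left side of Eq (10) is at most $pc+\psi_{n-1}(p)+h_s(p)+\frac72S(s)$ for every $s\in[n-1,n]$. Integrating over $s$ and using Eq (8) bounds it by $pc+\psi_n(p)+\frac92\varepsilon_n$. Minimising over $p$ completes the proof. ∎

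**Lemma 5** *Suppose that MV-S-MCKP chooses item $k$ with remaining capacity $c$ and with $n=T-t+1$ steps left. Then*

$$\mu_k+\mathbb E\,U_{n-1}(c-w_k)\ge U_n(c)-\tfrac94\,\varepsilon_{n-1}-\tfrac54\,\varepsilon_n .$$

*Proof.* Let $z$ and $q$ be the prices used by the algorithm. Cells in this proof are those at clock $n-1$, and we write $X=X_{n-1}$.

Let $z'$ be an end point adjacent to $z$. Then $|X(z')-X(z)|\ge1$, and $c-\frac12$ is at least as close to $X(z)$ as to $X(z')$. So the window $[c-1,c]$ does not extend past $X(z')$. It follows that $P_{n-1}$ maps the window into the cells containing $z$, and that $P_{n-1}$ is $q$-Lipschitz on the window.

Both $c-w_k$ and $c-\nu_k$ lie in the window. Hence

$$\mathbb E\,U_{n-1}(c-w_k)\ge U_{n-1}(c-\nu_k)-\frac{q\sigma_k^2}{2}.$$

Let $p=P_{n-1}(c-\nu_k)$, and let $I$ be a cell containing both $p$ and $z$. Fix $s\in[n-2,n-1]$, and let $d$ be the surplus of item $k$ at time $s$. The last inequality becomes

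$$\mu_k+\mathbb E\,U_{n-1}(c-w_k)\ge pc+\psi_{n-1}(p)+h_s(p)+d(p)-\frac{q\sigma_k^2}{2}. \tag{12}$$

By Lemma 2 and the choice of $k$,

$$h_s(z)\le h_{n-1}(z)\le F(z,q)=\mu_k-z\nu_k-\frac{q\sigma_k^2}{2}.$$

Thus $d(z)\ge q\sigma_k^2/2\ge q_I\sigma_k^2/2$. In addition, $q_s(b)\ge q_{n-1}(b)\ge q_I$ for every $b\in I$. Lemma 3 therefore applies with $J=I$ and $r=q_I$, and gives

$$d(p)\ge d(z)-\frac{|I|\,S(s)}{q_I}\ge\frac{q\sigma_k^2}{2}-2S(s).$$

Lemma 2 also gives $h_s(p)\ge h_{s+1}(p)-\frac14(\varepsilon_{n-1}+\varepsilon_n)$. We substitute both estimates into Eq (12), integrate over $s\in[n-2,n-1]$, and apply Eq (8). The result is

$$\mu_k+\mathbb E\,U_{n-1}(c-w_k)\ge pc+\psi_n(p)-\tfrac94\,\varepsilon_{n-1}-\tfrac54\,\varepsilon_n .$$

Since $pc+\psi_n(p)\ge U_n(c)$, the lemma follows. ∎

*Proof of the loss bound in Theorem 1.* For any policy, the item $k_t$ chosen at step $t$ is independent of that step's values and weights. Its expected total value is therefore $\mathbb E\sum_t\mu_{k_t}$.

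Consider a benchmark policy, and let it choose item $0$ after it stops. Its final capacity satisfies $c_{T+1}\ge-1$. Applying Lemma 4 conditionally at each step, summing, and using Lemma 1, we get

$$\mathbb E\sum_{t=1}^T\mu_{k_t}+\mathbb E\,U_0(c_{T+1})\le U_T(C)+\tfrac92\Lambda .$$

By Eq (9), it follows that

$$\mathrm{OPT}\le U_T(C)+\tfrac92\Lambda+1. \tag{13}$$

MV-S-MCKP chooses an item only when $c_t\ge1$, so it never overflows. Let $t^*\le T+1$ be the step at which it stops, and let ALG be its expected total value. The event $\{t<t^*\}$ is determined before step $t$. We may therefore sum Lemma 5 over $t<t^*$ and take expectations:

$$\mathrm{ALG}+\mathbb E\,U_{T+1-t^*}(c_{t^*})\ge U_T(C)-\tfrac72\Lambda .$$

Either $t^*=T+1$ or $c_{t^*}<1$. In both cases, Eq (9) gives $U_{T+1-t^*}(c_{t^*})\le1$. Hence

$$\mathrm{ALG}\ge U_T(C)-\tfrac72\Lambda-1. \tag{14}$$

By Eqs (13) and (14), the loss is at most $8\Lambda+2=8\ln(T+2)+10$. Multiplying by $\rho W$ restores the original units. ∎

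Note that $U_T(C)$ depends on the distributions only through the triples $(\mu_k,\nu_k,\sigma_k^2)$. Eqs (13) and (14) thus also show that these triples determine OPT to within $\rho W(8\ln(T+2)+10)$.

### 4.4 Computational Cost

*Proof of the time bound in Theorem 1.* We first count the events. Every load is at least $1$ and the total load is at most $T+2$. So at most $T+2$ cells exist at once, and at most $2T+3$ are ever created.

During the life of a cell of width $\omega$, the value $Q_I$ falls from $\omega$ to no less than $\omega/2$. Hence $q_I$ changes at most $N\omega/2+1$ times, and it never changes if $\omega\le1/N$. Distinct cells of equal width have disjoint interiors, and only $\lceil\log_2N\rceil$ dyadic widths exceed $1/N$. There are therefore $O(T\log T)$ events.

We sort the items by $\nu_k$ once. The at most $K+2$ corners of a cell can then be found in $O(K)$ operations, as an upper envelope of lines. An event replaces the corners of one cell. In total, $O(KT\log T)$ corners are inserted or deleted, and $O(KT)$ are present at any time.

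The slope of $h_s$ is the slope of the lower convex hull of the corners, clipped to $[-1,0]$. Each mass $m_b$ is thus determined by a hull vertex and its two neighbours. [Overmars and van Leeuwen, 1981] showed that the convex hull of $m$ points in the plane can be kept in a search tree, using $O(\log^2m)$ operations per insertion or deletion. We use their structure for the corners.

Since $\phi_s$ only increases, a corner that is a hull vertex remains one until it is deleted. After an event at a cell $I$, the hull can therefore change only between the nearest old vertices on either side of $I$. We walk along this part of the hull and update the masses and their charges. Apart from those two old vertices, each vertex visited is either one of $O(K)$ vertices over $I$ or has just joined the hull. The total number of updates is thus $O(KT\log T)$.

Each cell stores its load as an affine function of $s$, which changes only when $m_I$ does. A priority queue holds the next event time of each cell. A balanced tree holds the cells in order, with their values $q_I$ and the subtree sums of their load functions. We preserve old versions of this tree by path copying [Driscoll *et al.*, 1989], and record its root at each integer time. Every update of the queue or the tree costs $O(\log T)$.

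Altogether, planning takes $O(KT\log^3(KT))$ operations. A decision needs one search by cumulative load in a recorded tree, followed by one scan of the items. This takes $O(K+\log T)$ operations. ∎

## 5 S-MCKP with Revealed Types

Since the loss in Theorem 1 does not depend on $K$, it extends to settings with more information. Suppose that at each step a *type* $i\in\{1,\dots,M\}$ is drawn independently from a fixed, known distribution and is shown before the choice. Given the type, item $k$ has mean value $\mu_{ik}$, mean weight $\nu_{ik}>0$ and second moment of weight $\kappa_{ik}$. Now let $\rho=\max_{i,\,k\ge1}\mu_{ik}/\nu_{ik}$, and let the benchmark see the types as well. If the type determines all values and weights, we obtain the model of [Zhou and Naroditskiy, 2008] with a finitely supported distribution.

**Theorem 2** *With revealed types, there is an algorithm that never exceeds the capacity, has performance loss at most $\rho W(8\ln(T+2)+10)$, and uses $\mathrm{poly}(M,K)\cdot T\log^3T$ operations.*

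*Proof.* A *rule* $R$ maps types to items. Choosing an item after seeing the type is equivalent to choosing a rule beforehand. The problem is thus an S-MCKP whose items are the rules, and Eq (2) holds for every rule after scaling. Theorem 1 gives the loss bound.

MV-S-MCKP uses the items only through $F$ and its maximisers. It therefore suffices to find a short list of rules that always contains a maximiser. Let $\mu_R$, $\nu_R$ and $\kappa_R$ be the moments of rule $R$, averaged over the type. Since $\sigma_R^2=\min_y(\kappa_R-2y\nu_R+y^2)$, we have

$$F(p,q)=\max_{y\in\mathbb R}\ \max_R\Big\{\mu_R-(p-qy)\nu_R-\frac q2\kappa_R-\frac{qy^2}{2}\Big\}. \tag{15}$$

For $(\alpha,\beta)\in\mathbb R^2$, the quantity $\mu_R-\alpha\nu_R-\beta\kappa_R$ is maximised by choosing, for each type $i$, an item that maximises $\mu_{ik}-\alpha\nu_{ik}-\beta\kappa_{ik}$. Comparisons between items of the same type define $O(MK^2)$ lines, which cut the $(\alpha,\beta)$ plane into $O(M^2K^4)$ regions. On the closure of each region, a single rule is optimal.

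We list one such rule per region, which takes $\mathrm{poly}(M,K)$ operations. The inner maximum in Eq (15) is always attained on this list, so restricting to the list leaves $F$ unchanged. The time bound now follows from Theorem 1. ∎

## 6 Comparison with Existing Algorithms

We now show that the earlier fast algorithms cannot match Theorem 1. With capacity $c$ and $n$ steps left, the fractional relaxation is

$$\max\Big\{\sum_k\mu_kx_k\ :\ \sum_k\nu_kx_k\le c,\ \ \sum_kx_k\le n,\ \ x\ge0\Big\}.$$

We say that an algorithm *follows the relaxation* if every item $k\ge1$ that it chooses has $x_k>0$ in some optimal solution, for some $c$ and $n$. This covers FR-S-MCKP. It also covers choosing the largest coordinate, as in [Vera *et al.*, 2021], and selecting among optimal solutions, as in [Li *et al.*, 2026]. The greedy algorithm G-S-MCKP instead chooses an item that maximises $\mu_k\min\{n,\lfloor c/\nu_k\rfloor\}$.

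**Theorem 3** *(i) For every $T\ge2$ there is an instance with $K=2$, $W=3$ and $\rho=1$ on which every algorithm that follows the relaxation loses at least $\sqrt{T/12}-4$.*

*(ii) There are three deterministic items for which G-S-MCKP loses at least $T/2$ whenever $T$ is even and $C=2T$.*

*Proof.* (i) Let $C=2T$. Item 1 has value $2$, and its weight is $1$ or $3$ with equal probability. Item 2 has value $2-1/T$ and weight $2$. Always choosing item 2 is feasible and earns $2T-1$.

No optimal solution of the relaxation uses item 2, because item 1 has the same mean weight and a larger value. For an algorithm that chooses only items 0 and 1, the expected total value equals the expected total weight. Write $\sum_tw_t(1)=2T+Z$, where $Z$ is a sum of $T$ independent random signs. Even if one overflow is allowed, the total weight chosen is at most $\min\{2T+Z,\,2T+3\}$. So the algorithm earns at most $2T+3-\frac12\mathbb E|Z|$.

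Since $\mathbb EZ^2=T$ and $\mathbb EZ^4\le3T^2$, Hölder's inequality gives

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{T/3}.$$

The stated bound follows.

(ii) Take the value–weight pairs $(4,1)$, $(5,2)$ and $(7,3)$. When $c=2n$, their greedy scores are $4n$, $5n$ and $7\lfloor2n/3\rfloor<5n$. G-S-MCKP thus chooses the second item, which preserves the relation $c=2n$. It earns at most $5T$ in total. Choosing each of the other two items $T/2$ times is feasible and earns $11T/2$. ∎

## 7 Conclusions

We have shown that S-MCKP with known distributions admits a near-linear time algorithm with loss $O(\rho W\ln T)$ on every instance. The previous worst-case guarantee at comparable cost was $\tilde O(\sqrt T)$, and no algorithm that follows the fractional relaxation can improve on that order. The only further information that our algorithm needs is the variance of each weight.

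We have not addressed unknown distributions. With ample capacity, that setting contains prediction with stochastic expert advice, where a worst-case loss of order $\sqrt T$ is unavoidable. For known distributions, two questions remain open. One is whether near-linear time suffices for a uniform loss of $O(\rho W)$. The other is whether our guarantee can be achieved without an initial planning phase.

## References

[Atar and Reiman, 2012] R. Atar and M. I. Reiman. Asymptotically optimal dynamic pricing for network revenue management. *Stochastic Systems*, 2(2), 2012.

[Badanidiyuru *et al.*, 2013] A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. In *FOCS*, pages 207–216, 2013.

[Chen *et al.*, 2024] Z. Chen, R. Ai, M. Yang, Y. Pan, C. Wang, and X. Deng. Contextual decision-making with knapsacks beyond the worst case. In *NeurIPS*, 2024.

[Dafermos, 1972] C. M. Dafermos. Polygonal approximations of solutions of the initial value problem for a conservation law. *Journal of Mathematical Analysis and Applications*, 38:33–41, 1972.

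[Driscoll *et al.*, 1989] J. R. Driscoll, N. Sarnak, D. D. Sleator, and R. E. Tarjan. Making data structures persistent. *Journal of Computer and System Sciences*, 38(1):86–124, 1989.

[Flajolet and Jaillet, 2015] A. Flajolet and P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.

[Gosse and Toscani, 2006] L. Gosse and G. Toscani. Identification of asymptotic decay to self-similarity for one-dimensional filtration equations. *SIAM Journal on Numerical Analysis*, 43(6), 2006.

[Halman *et al.*, 2014] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, 28(4), 2014.

[Jasin and Kumar, 2012] S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*, 37(2):313–345, 2012.

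[Li *et al.*, 2026] G. Li, Z. Wang, and J. Zhang. Constant regret in network revenue management with multinomial logit choice. arXiv:2612.29836, 2026.

[Overmars and van Leeuwen, 1981] M. H. Overmars and J. van Leeuwen. Maintenance of configurations in the plane. *Journal of Computer and System Sciences*, 23(2):166–204, 1981.

[Sankararaman and Slivkins, 2021] K. A. Sankararaman and A. Slivkins. Bandits with knapsacks beyond the worst case. In *NeurIPS*, 2021.

[Tran-Thanh *et al.*, 2015] L. Tran-Thanh, Y. Xia, T. Qin, and N. R. Jennings. Efficient algorithms with performance guarantees for the stochastic multiple-choice knapsack problem. In *IJCAI*, 2015.

[Vera *et al.*, 2021] A. Vera, S. Banerjee, and I. Gurvich. Online allocation and pricing: Constant regret via Bellman inequalities. *Operations Research*, 69(3), 2021.

[Wang and Wang, 2022] Y. Wang and H. Wang. Constant regret resolving heuristics for price-based revenue management. *Operations Research*, 70(6), 2022.

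[Zhou and Naroditskiy, 2008] Y. Zhou and V. Naroditskiy. Algorithm for stochastic multiple-choice knapsack problem and application to keywords bidding. In *WWW*, pages 1175–1176, 2008.
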